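# A Tight Memory–Sample Tradeoff for High-Accuracy One-Pass Rank-1 Gaussian Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-1 matrix sensing asks for a rank-$k$ matrix $W_*\in\mathbb R^{d\times d}$, given measurements $x_i^\top W_*y_i$ with Gaussian $x_i,y_i$. The algorithms of [ZJD15, DLS23] draw new measurements in every iteration, so their sample complexity for accuracy $\epsilon_0$ carries a factor $\log(1/\epsilon_0)$. We determine how much memory is needed to remove this factor.

We consider one-pass algorithms that keep $S$ bits between exact measurements and have unrestricted computation. For large $d$, $\|W_*\|_F\le1$ and Frobenius accuracy $\epsilon_0\le1/d$, we prove the following.

- Recovery requires $S=\Omega(dk\log(1/\epsilon_0))$. Once $S$ exceeds a constant multiple of $dk\log(1/\epsilon_0)$, the optimal sample complexity is
$$\Theta\Big(dk+\frac{dk\log(1/\epsilon_0)}{1+S/(d^2k)}\Big).$$
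- If each sensing matrix is a sum of $r\le k$ independent rank-1 Gaussian matrices, the same formula holds with $d^2kr$ in place of $d^2k$.

The lower bound holds for all $\epsilon_0\le1/10$, even when the column space of $W_*$ is known. It builds on a recent argument for Gaussian vector regression [Ope26], and its main new step is an inverse-distance inequality for Khatri–Rao designs.

## 1 Introduction

In matrix sensing we observe $b_i=\langle A_i,W_*\rangle$ and wish to recover the rank-$k$ matrix $W_*$. Rank-1 sensing matrices $A_i=x_iy_i^\top$ are attractive because each is described by $2d$ numbers instead of $d^2$ [ZJD15, CZ15].

Deng, Li and Song [DLS23] study alternating minimization for these measurements. Their algorithm runs for $\Theta(\log(k\kappa\sigma_1^*/\epsilon_0))$ iterations, where $\kappa$ is the condition number of $W_*$ and $\sigma_1^*=\|W_*\|$. Each iteration consumes new batches and then discards them. Their work aims to shrink the batches, and it leaves the factor $\log(1/\epsilon_0)$ in place.

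This factor is not needed for identification, because $O(dk)$ stored measurements determine $W_*$ exactly [CZ15]. Storing them, however, takes order $d^2k$ numbers, while the answer takes order $dk$. This suggests a question:

*How far can the sample complexity be improved by an algorithm that does not store its measurements?*

### 1.1 Our Result

To show the role of the rank-1 structure, we treat sensing matrices of any rank $r\le k$:
$$A_i=r^{-1/2}X_iY_i^\top,\qquad X_i,Y_i\in\mathbb R^{d\times r}\text{ independent standard Gaussian}.$$
The case $r=1$ is the model of [DLS23]. Let $N^*$ be the least number of samples with which some one-pass, $S$-bit algorithm achieves $\|\widehat W-W_*\|_F\le\epsilon_0$ with probability at least $2/3$, for every $W_*$ of rank at most $k$ with $\|W_*\|_F\le1$. Definition 3.1 gives the formal model.

**Theorem 1.1** (Combination of Theorems 4.4, 7.1 and 7.2). *There are absolute constants $C,d_0$ with the following property. Let $d\ge d_0$, $1\le r\le k\le d$ and $0<\epsilon_0\le1/d$. If $S\ge Cdk\log(1/\epsilon_0)$, then*
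$$N^*=\Theta\Big(dk+\frac{dk\log(1/\epsilon_0)}{1+S/(d^2kr)}\Big).$$
*If $S<dk\log(1/\epsilon_0)-1$, no number of samples suffices.*

Within its range of parameters, the theorem has three consequences.

- **The logarithm is necessary.** With rank-1 measurements and $O(d^2k)$ bits, every algorithm needs $\Omega(dk\log(1/\epsilon_0))$ samples. This many samples already suffice with memory proportional to the size of the answer.
- **Storing the data is optimal.** Using only $O(dk)$ rank-1 measurements requires $\Omega(d^2k\log(1/\epsilon_0))$ bits. This is the cost of storing all the sensing vectors to precision $\epsilon_0$.
- **Rank-1 measurements can be strictly better.** Suppose $k\ge\log(1/\epsilon_0)$ and $S=\Theta(d^2k\log(1/\epsilon_0))$. Then $N^*=\Theta(dk)$ for $r=1$, whereas $N^*=\Theta(dk\log(1/\epsilon_0))$ for $r=k$.

Our upper bounds concern samples and memory, and we make no claim about their running time. For $1/d<\epsilon_0\le1/10$ the lower bound still holds, but our low-memory algorithm has an extra $O(dk\log d)$ term in both resources.

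### 1.2 Related Work

**Matrix Sensing.** Alternating minimization was analyzed under restricted isometry in [JNS13], and for rank-1 measurements in [ZJD15, DLS23]. For $k=1$, [CLP22] gives sharp convergence rates for this particular algorithm. Recovery from $O(dk)$ rank-1 measurements by convex programming is proved in [CZ15]. The lower bounds of [KW23] concern rounds of adaptive sensing in the presence of noise. Our proofs do not use the results of [DLS23].

**Memory–Sample Lower Bounds.** Raz [Raz16] proved a memory–sample lower bound for parity learning, and [GRT18, BOY18] extended it to many discrete problems. Over the reals, [DKS19] proved quadratic space bounds for linear prediction. For Gaussian regression in $\mathbb R^d$ with tiny noise, $d^2/4$ bits and suitably small $\epsilon$, [SSV19] showed that $\Omega(d\log\log(1/\epsilon))$ samples are needed.

The closest work is [Ope26]. It proves that noiseless Gaussian regression with $O(d^2)$ bits needs $\Omega(d\log(1/\epsilon))$ samples. We use its framework: backward induction on the mass of successful signals in balls, moments of projected densities, and Hölder's inequality over memory states. For $k=1$ our lower-bound proof is essentially theirs, with the dependence on $S$ kept explicit.

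For growing $k$, that theorem does not apply in dimension $dk$, because the design is not Gaussian. Its conclusion would in fact be false, since the memory threshold for $r=1$ is $d^2k$ and not $(dk)^2$. To our knowledge, no lower bound with the correct dependence on $k$ was known.

**Iterative Algorithms with Small Memory.** Our algorithms are assembled from known ideas: iterative refinement, the small-ball method [KM15], tangent-space updates [WCCL16], and the noisy power method [HP14, BDWY16]. An amortization argument makes the low-memory bound independent of $\kappa$.

**Roadmap.** Section 2 outlines the proofs and Section 3 collects tools. Section 4 derives the lower bound from a lemma about one block of measurements. Section 5 bounds the cost of a block, and Section 6 proves the lemma. Section 7 gives the matching algorithms.

## 2 Technique Overview

We describe the case $r=1$. Let $W_*=U_*V^\top$ with $U_*$ known, and let $n=dk$. Then $b_i=\langle y_i,Vg_i\rangle$, where $g_i=U_*^\top x_i$. This is the regression problem that alternating minimization faces after it has found the column space.

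### 2.1 Backward Induction Implies the Lower Bound

For a memory state, let $h(V)$ be the probability of eventual success from that state. Following [Ope26], we maintain that $h$ has average at most $KR^{-s}$ on every ball of radius $R$. At the end of the stream, $s=\Theta(n)$ and $K=\epsilon_0^s$.

If we can bound a $q$-th moment of a projected density, then moving backward over $\Theta(n)$ measurements multiplies $K$ by about $2^{S/q}e^{O(n)}$. We reach $q=\Theta(d)$. Memory therefore starts to matter when $S/d\approx n$, that is, when $S\approx d^2k$.

### 2.2 Sorting Distances Implies the Moment Bound

For a Gaussian design, the moment reduces to an inverse power of one distance to a subspace. For our design it reduces to
$$\int h(V)\prod_{i=1}^m\operatorname{dist}(Vg_i,L_i)^{-1}\,dV,$$
with $m=\Theta(n)$ different affine subspaces $L_i\subset\mathbb R^d$. Each factor can blow up along a subspace of codimension at most $d$. For large $k$ this is far below $s$, so bounds on balls cannot control even one factor.

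We sort the distances. Any $\ell\ge\lceil k/2\rceil$ indices include $\lceil k/2\rceil$ vectors $g_i$ whose normalized least singular value is typically $\Omega((\ell/m)^2)$. Together these confine $V$ near a subspace of codimension $\Omega(n)$, where the ball bounds apply. The total loss is $\prod_\ell O(m/\ell)^{O(1)}=e^{O(m)}$, so no factor $\log d$ appears.

For the $\lceil k/2\rceil$ smallest distances we use only $h\le1$. This weakens $s$ by a factor $1-O(1/d)$ per block, so the induction survives for $\Theta(d)$ blocks. Beyond that, counting the possible outputs finishes the proof.

### 2.3 Matching the Bound with Iterative Refinement

With large memory, we compute each residual before rounding, and store the sensing vectors with only $O(\beta)$ bits per entry. Each batch of $O(dk)$ samples then gains $\beta$ bits of accuracy.

With small memory, we alternate tangent-space updates with a search for missing singular directions. A single search can cost $dk\log d$ samples. We show that all the searches together add only $O(dk\log d)$ to the cost of the updates, up to constant factors.

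## 3 Preliminary

Section 3.1 fixes notation and Section 3.2 defines the model. Sections 3.3 and 3.4 list standard facts.

### 3.1 Notations

We write $\|\cdot\|$ for the spectral norm of a matrix or the Euclidean norm of a vector, and $\langle A,B\rangle=\operatorname{tr}[A^\top B]$. Distances and balls in matrix spaces use the Frobenius norm. The unit ball of $\mathbb R^l$ has volume $\omega_l$. For a subspace $\mathcal U$, the orthogonal projections onto $\mathcal U$ and its complement are $\Pi_{\mathcal U}$ and $\Pi_{\mathcal U}^\perp$.

Logarithms are natural, and $c,C,C_1,\dots$ are positive absolute constants. Throughout, $d$ exceeds an absolute constant, $1\le r\le k\le d$, $0<\epsilon_0\le1/10$, and
$$n:=dk,\qquad\mathcal W:=\{W\in\mathbb R^{d\times d}:\operatorname{rank}(W)\le k,\ \|W\|_F\le1\}.$$

### 3.2 Memory-Bounded Sensing

**Definition 3.1.** An *$(N,S)$-algorithm* has a random seed $\zeta$, independent of the data, and states $w_0,\dots,w_N\in\{0,1\}^S$ with $w_0$ fixed. It computes
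$$w_i=\phi_i(w_{i-1},X_i,Y_i,b_i,\zeta),\qquad\widehat W=\phi_{\rm out}(w_N,\zeta).$$
Here $b_i=\langle A_i,W_*\rangle$ is exact, and the maps $\phi_i,\phi_{\rm out}$ are arbitrary Borel functions.

### 3.3 Randomness Facts

**Fact 3.2.** *For fixed $\Delta$, the variable $\langle A_i,\Delta\rangle$ has mean zero, variance $\|\Delta\|_F^2$ and fourth moment at most $9\|\Delta\|_F^4$. For unit vectors $u,v$, the variable $u^\top A_iv$ has subexponential norm $O(1)$.*

The moments follow by conditioning on $X_i$. The last claim follows from $\mathbb E e^{tu^\top A_iv}=(1-t^2/r)^{-r/2}$ for $|t|<1$.

**Fact 3.3.** *Let $G\in\mathbb R^{a\times u}$ be standard Gaussian, with $1\le u\le a$.*

- *Part 1. If $u\le\lceil a/2\rceil$, then $\Pr[\sigma_{\min}(G)\le t\sqrt a]\le(6t)^u$ for all $t>0$.*
- *Part 2 [DS01]. With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ are within $\sqrt u+t$ of $\sqrt a$.*

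For Part 1, [HMT11, Proposition A.3] gives $\Pr[\sigma_{\min}(G)\le x]\le\big(\frac{e\sqrt a\,x}{a-u+1}\big)^{a-u+1}$ when $u\ge2$. For $u=1$ the same bound follows by bounding the Gaussian density by its maximum. Now use $a-u+1\ge\max\{u,a/2\}$.

**Fact 3.4** ([GJ95] and the VC inequality, see [Ver18]). *A family of sets defined by one polynomial inequality, of degree at most $4$ in $p$ real parameters, has VC dimension $O(p)$. Given $m\ge Cp$ i.i.d. points, with probability at least $1-e^{-cm}$, every set in the family has empirical frequency within $1/64$ of its probability.*

### 3.4 Geometry Facts

**Fact 3.5.**

- *Part 1. For $\eta\le1$, the unit ball of $\mathbb R^l$ has an $\eta$-net of size at most $(3/\eta)^l$.*
- *Part 2. For $x>0$, we have $\omega_lx^{l/2}=(\pi x)^{l/2}/(l/2)!\le e^{\pi x}$.*
- *Part 3 (from [CP11, Lemma 3.1]). For $\gamma\le1/2$, the set $\mathcal W$ contains a $\gamma$-net $\mathcal N\ni0$ with $\log|\mathcal N|=O(dk\log(1/\gamma))$.*

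## 4 Analysis

Section 4.1 sets up the hard distribution and the induction invariant. Section 4.2 states the lower bound. Section 4.3 states the induction step and derives the lower bound from it.

### 4.1 Definitions

**Definition 4.1** (Hard distribution). Fix $U_*\in\mathbb R^{d\times k}$ with orthonormal columns. Identify $\mathbb R^{d\times k}$ with $\mathbb R^n$, and let $\mathbb B$ be its unit ball. Draw $V$ uniformly from $\mathbb B$ and set $W_*=U_*V^\top$. Define
$$G_i:=U_*^\top X_i\in\mathbb R^{k\times r},\qquad F_i(V):=r^{-1/2}VG_i.$$
The $G_i$ are independent standard Gaussian matrices, and $b_i=\langle Y_i,F_i(V)\rangle$.

In Sections 4–6 we use the parameters
$$r':=\lceil r/2\rceil,\qquad g:=\big\lfloor\lceil k/2\rceil/r'\big\rfloor,\qquad q:=\lfloor dr'/2\rfloor,\qquad m:=\lfloor n/80\rfloor.$$
Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, and $d$ is large, they satisfy
$$k/4\le gr'\le\lceil k/2\rceil,\qquad gr\le2k,\qquad gq\ge n/10,\qquad q\ge dr/5,\qquad1\le g\le m.\tag{1}$$

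A *block* consists of $m$ consecutive measurements, which we index by $[m]$. Its labels are $MV$, where $M\in\mathbb R^{m\times n}$ has rows $r^{-1/2}\operatorname{vec}(Y_iG_i^\top)$. We write $Y=(Y_1,\dots,Y_m)$.

**Definition 4.2** (Cost of a block). Let $G_i'$ consist of the first $r'$ columns of $G_i$. For $I\subseteq[m]$ with $|I|=g$, let $G_I=[G_i']_{i\in I}\in\mathbb R^{k\times gr'}$ and
$$\lambda(I):=\min\{1,\sigma_{\min}(G_I)/\sqrt k\}.$$
For $g\le\ell\le m$, let
$$\lambda_\ell:=\min_{J\subseteq[m],\,|J|=\ell}\ \ \max_{I\subseteq J,\,|I|=g}\lambda(I),$$
and let $\lambda_\ell:=\lambda_g$ for $\ell<g$. Finally, define
$$\Lambda:=\prod_{\ell=1}^m\lambda_\ell^{-1},\qquad\Xi:=1+\omega_m\prod_{i=1}^m\Big(\sqrt{d/r}\,\|G_i\|_F\Big),\qquad\Gamma:=2^{S/q}\,8^n\Lambda^2\,\Xi\ \ge1.$$

We call $(G_1,\dots,G_m)$ *regular* if $\Lambda<\infty$ and $M$ has rank $m$ for almost every $Y$. This holds almost surely. Indeed, the rows of $M$ can be made distinct coordinate vectors, so $\det(MM^\top)$ is a nonzero polynomial in the $G_i$ and $Y_i$.

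**Definition 4.3** (Thin function). A Borel function $h:\mathbb R^n\to[0,1]$ is *$(K,s)$-thin* if, for every $R>0$, its average over every ball of radius $R$ is at most $KR^{-s}$.

### 4.2 Main Result

**Theorem 4.4** (Lower bound). *Let $W_*$ be drawn as in Definition 4.1. Suppose an $(N,S)$-algorithm satisfies $\|\widehat W^\top U_*-V\|_F\le\epsilon_0$ with probability at least $1/2$. Then $S+1\ge dk\log(1/\epsilon_0)$, and*
$$N\ge c\Big(dk+\frac{dk\log(1/\epsilon_0)}{1+S/(d^2kr)}\Big).$$

Since $\|\widehat W^\top U_*-V\|_F\le\|\widehat W-W_*\|_F$, this gives both negative statements in Theorem 1.1. It also covers spectral-norm error, which is the error measure analyzed in [DLS23].

**Corollary 4.5.** *Let $k\le d/4$ and $\epsilon_0\le1/40$. Suppose an $(N,S)$-algorithm achieves $\|\widehat W-W_*\|\le\epsilon_0\|W_*\|$ with probability at least $2/3$, for every rank-$k$ matrix $W_*\in\mathcal W$ with $\kappa\le4$. Then the bound on $N$ in Theorem 4.4 holds, with a smaller $c$.*

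*Proof.* The matrix $V$ is a scalar multiple of a Gaussian matrix. By Fact 3.3 with $t=\sqrt d/10$, we have $\kappa\le4$ with probability at least $3/4$. In that case $\|W_*\|\le4/\sqrt k$, so success implies $\|\widehat W^\top U_*-V\|_F\le\sqrt k\,\epsilon_0\|W_*\|\le4\epsilon_0$. Apply Theorem 4.4 with accuracy $4\epsilon_0$. ∎

### 4.3 Main Induction Hypothesis

The following lemma is proved in Section 6.

**Lemma 4.6** (Induction step). *Suppose that*

- *$(G_1,\dots,G_m)$ is fixed and regular;*
- *$h_w$ is $(K,s)$-thin for every $w\in\{0,1\}^S$, where $0<s\le n/20$;*
- *$\phi(Y,b)$ is a Borel map with values in $\{0,1\}^S$.*

*Then $h(V):=\mathbb E_Y[h_{\phi(Y,MV)}(V)]$ is $\big(\Gamma K^{1-2/q},\,(1-2/q)s\big)$-thin.*

*Proof of Theorem 4.4.*

**Counting outputs.** For a fixed seed there are at most $2^S$ outputs. Each succeeds on at most an $\epsilon_0^n$ fraction of $\mathbb B$. Hence $1/2\le2^S\epsilon_0^n$, and so
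$$n\log(1/\epsilon_0)\le S+1.\tag{2}$$

**Counting dimensions.** Suppose $N\le n/2$, and fix the seed and all $X_i,Y_i$. The output depends only on the projection of $V$ onto a subspace of some dimension $l\le n/2$. By Fubini's theorem, the successful $V\in\mathbb B$ have volume at most $\omega_l\omega_{n-l}\epsilon_0^{n-l}$.

A product of two unit balls lies in a ball of radius $\sqrt2$, so $\omega_l\omega_{n-l}\le2^{n/2}\omega_n$. The success probability is then at most $(2\epsilon_0)^{n/2}<1/2$, a contradiction. Therefore $N>n/2$.

**Backward induction.** Split the stream into $T=\lceil N/m\rceil$ blocks, padding it with ignored measurements. Let $\Gamma_t$ be the cost of the $t$-th block from the end. Condition on the seed and all $X_i$.

For any $V\in\mathbb R^n$, let $h_{t,w}(V)$ be the success probability when the algorithm is started in state $w$ with $t$ blocks remaining. We claim that every $h_{t,w}$ is $(K_t,s_t)$-thin, where
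$$s_t=\frac n{20}(1-2/q)^t,\qquad K_t=\epsilon_0^{s_t}\,\Gamma_1\cdots\Gamma_t.$$
The function $h_{0,w}$ is the indicator of a ball of radius $\epsilon_0$. Its averages are at most $\min\{1,(\epsilon_0/R)^n\}\le(\epsilon_0/R)^{n/20}$. For the induction step, the state after a block is a Borel function of the starting state, $Y$ and $MV$. So Lemma 4.6 applies, and $\Gamma_{t+1}K_t^{1-2/q}\le K_{t+1}$.

Taking the ball $\mathbb B$, the conditional success probability is at most $K_T$.

**Conclusion.** Suppose first that $T\le q/4$, so that $s_T\ge n/40$. Lemma 5.2 below gives $\mathbb E\log\Gamma_t\le S/q+6n$. Markov's inequality for $\sum_t\log\Gamma_t\ge0$ yields
$$\frac12\le\frac13+\epsilon_0^{n/40}\exp\big(3T(S/q+6n)\big).$$
It follows that
$$n\log(1/\epsilon_0)\le120\,T\,(S/q+7n).\tag{3}$$
If $T>q/4$, then $S+1\le4T(S/q+n)$, so (3) follows from (2).

Finally, $N>n/2\ge m$ gives $N\ge Tm/2$. Combining this with (3), $q\ge dr/5$ and $N>n/2$ proves the theorem. ∎

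## 5 Measurements Are Well Spread

This section bounds the expected logarithm of the block cost. We begin with $\Lambda$.

**Lemma 5.1.** $\mathbb E\log\Lambda\le8m$.

*Proof.* Let $t<1/6$ and $g\le\ell\le m$. By Fact 3.3 and (1), each fixed $I$ satisfies $\Pr[\lambda(I)\le t]\le(6t)^g$.

A set $J$ of size $\ell$ contains $\lfloor\ell/g\rfloor$ disjoint sets of size $g$. Their values of $\lambda$ are independent, and $g\lfloor\ell/g\rfloor\ge\ell/2$. A union bound over $J$ gives
$$\Pr[\lambda_\ell\le t]\le(em/\ell)^\ell(6t)^{\ell/2}.$$
For $t=\frac16(\ell/(em))^2e^{-x}$ with $x\ge0$, the right side is at most $e^{-x/2}$. Integrating over $x$,
$$\mathbb E\log(1/\lambda_\ell)\le\log6+2\log(em/\ell)+2\le6+2\log(m/\ell).$$
This bound also holds for $\ell<g$, because then $\lambda_\ell=\lambda_g$. Sum over $\ell$, using $\sum_{\ell\le m}\log(m/\ell)=\log(m^m/m!)\le m$. ∎

**Lemma 5.2.** $\mathbb E\log\Gamma\le S/q+6n$.

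*Proof.* We have $\mathbb E\sqrt{d/r}\,\|G_i\|_F\le\sqrt n$. By independence and Fact 3.5, $\mathbb E\,\Xi\le1+\omega_mn^{m/2}\le1+e^{\pi n}$. Hence
$$\mathbb E\log\Gamma\le S/q+n\log8+16m+\log(1+e^{\pi n})\le S/q+6n,$$
where the first step uses Jensen's inequality and Lemma 5.1, and the second uses $m\le n/80$. ∎

## 6 One Backward Step

Section 6.1 gives two bounds on the mass of a tube, and Section 6.2 combines them into the inverse-distance inequality. Section 6.3 deduces the moment bound. Section 6.4 proves Lemma 4.6. The last two steps follow the scheme of [Ope26].

Fix a regular $(G_1,\dots,G_m)$. In Sections 6.1–6.3, $h$ is $(K,s)$-thin with $0<s\le n/20$, and
$$\nu(E):=\omega_n^{-1}\int_{E\cap\mathbb B}h(V)\,dV.$$
Thus $\nu(\mathbb R^n)\le K$, every ball of radius $R$ has mass at most $KR^{n-s}$, and $\nu(E)\le\operatorname{vol}(E)/\omega_n$.

Let $L_1,\dots,L_m\subseteq\mathbb R^{d\times r}$ be arbitrary nonempty affine subspaces of dimension at most $q$. Define
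$$D_i(V):=\min\{1,\operatorname{dist}(F_i(V),L_i)\}.$$

### 6.1 Upper Bounds on the Mass of a Tube

**Lemma 6.1.** *Let $|I|=g$, let $\delta_i\in(0,1]$ for $i\in I$, and let $E=\{V\in\mathbb B:D_i(V)\le\delta_i\text{ for all }i\in I\}$. Then*

- *Part 1.* $\nu(E)\le7^nK\big(\max_{i\in I}\delta_i/\lambda(I)\big)^{n/20}$.
- *Part 2.* $\nu(E)\le2^n\prod_{i\in I}(\delta_i/\lambda(I))^q$.

*Proof.* Write $\lambda=\lambda(I)$ and $I'=\{i\in I:\delta_i<1\}$.

Keeping only the first $r'$ columns maps $L_i$ to an affine subspace of $\mathbb R^{d\times r'}$ of dimension at most $q$. Since $dr'\ge2q$, there is a linear map $P_i:\mathbb R^{d\times r'}\to\mathbb R^q$ with orthonormal rows that is constant on this subspace. Define $\Phi_i(V):=P_i(VG_i')/\sqrt k$. For suitable vectors $c_i$, every $V\in E$ satisfies
$$\|\Phi_i(V)-c_i\|\le\sqrt{r/k}\,\delta_i\qquad\text{for all }i\in I'.\tag{4}$$

Let $\Phi=(\Phi_i)_{i\in I'}$. Its adjoint satisfies
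$$\|\Phi^*z\|_F=k^{-1/2}\Big\|\sum_{i\in I'}(P_i^*z_i)(G_i')^\top\Big\|_F\ge\lambda\|z\|,$$
because each $P_i^*$ is an isometry and $\sigma_{\min}(G_I)\ge\lambda\sqrt k$. So $\Phi$ is onto, and its $q|I'|$ singular values are at least $\lambda$.

**Proof of Part 1.** Let $\eta=\sqrt2\max_i\delta_i/\lambda$. It suffices to show $\nu(E)\le6^nK\eta^{n/20}$. This is clear if $\eta\ge1$, so assume $\eta<1$. Then $I'=I$.

By (4) and $gr\le2k$, every point of $E$ is within distance $\eta$ of the affine subspace $H=\Phi^{-1}((c_i)_{i\in I})$. Its dimension is $n-gq\le9n/10$. The projection of $\mathbb B$ onto $H$ is a unit ball of $H$. So $E$ is covered by at most $(3/\eta)^{9n/10}$ balls of radius $2\eta$, and
$$\nu(E)\le(3/\eta)^{9n/10}K(2\eta)^{n-s}\le6^nK\eta^{n/10-s}\le6^nK\eta^{n/20}.$$

**Proof of Part 2.** Let $l=|I'|$. The component of $V\in E$ in $\ker\Phi$ has norm at most $1$. Change variables by $\Phi$ on $(\ker\Phi)^\perp$. By (4),
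$$\operatorname{vol}(E)\le\omega_{n-lq}\big(\omega_q(r/k)^{q/2}\big)^l\prod_{i\in I'}(\delta_i/\lambda)^q.$$
The prefactor is the volume of a product of one unit ball and $l$ balls of radius $\sqrt{r/k}$. This product lies in a ball of radius $\sqrt{1+lr/k}\le\sqrt3$, so the prefactor is at most $2^n\omega_n$. The factors for $i\in I\setminus I'$ equal $\lambda^{-q}\ge1$, so they may be included. ∎

### 6.2 Upper Bound on the Product of Inverse Distances

**Lemma 6.2.** *For every choice of $L_1,\dots,L_m$,*
$$\int\prod_{i=1}^mD_i(V)^{-1}\,d\nu(V)\le8^n\Lambda^2K^{1-2/q}.$$
*In particular, the same bound holds for $\nu(\mathbb R^n)$.*

*Proof.* For $\delta\in(0,1]^m$, let $E_\delta=\{V\in\mathbb B:D_i(V)\le\delta_i\text{ for all }i\}$. Sort the entries of $\delta$ as $\delta_{(1)}\le\dots\le\delta_{(m)}$.

Let $g<\ell\le m$. The indices of the $\ell$ smallest entries contain a set $I$ of size $g$ with $\lambda(I)\ge\lambda_\ell$. Part 1 of Lemma 6.1 gives
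$$\nu(E_\delta)\le7^nK(\delta_{(\ell)}/\lambda_\ell)^{n/20}.\tag{5}$$
Part 2, applied to the indices of the $g$ smallest entries, gives
$$\nu(E_\delta)\le2^n\prod_{\ell\le g}(\delta_{(\ell)}/\lambda_\ell)^q.\tag{6}$$

We take a weighted geometric mean of these bounds. Each instance of (5) gets weight $40/n$, and (6) gets weight $2/q$. These weights sum to at most $40m/n+2/q\le1$. The remaining weight goes to the bound $\nu(E_\delta)\le K$. The result is
$$\nu(E_\delta)\le7^nK^{1-2/q}\Lambda^2\prod_{i=1}^m\delta_i^2.\tag{7}$$

Let $\mathcal D=\{1,\frac12,\frac14,\dots\}$. Every $x\in[0,1]$ satisfies $x^{-1}\le\sum_{t\in\mathcal D}(2/t)\mathbf 1[x\le t]$. Therefore
$$\int\prod_iD_i^{-1}\,d\nu\le\sum_{\delta\in\mathcal D^m}\nu(E_\delta)\prod_i\frac2{\delta_i}\le7^n4^m\Lambda^2K^{1-2/q}\le8^n\Lambda^2K^{1-2/q},$$
where the second step uses (7) and $\sum_{t\in\mathcal D}2t=4$, and the last uses $m\le n/80$. ∎

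### 6.3 Upper Bound on the Projected Density

**Lemma 6.3.** *There is a Borel function $f(Y,b)$ such that, for almost every $Y$, $f(Y,\cdot)$ is a density of the image of $\nu$ under $M$, and*
$$\mathbb E_Y\int_{\mathbb R^m}f(Y,b)^q\,db\le\big(8^n\Lambda^2K^{1-2/q}\big)^q.$$

*Proof.* Define
$$f_t(Y,b):=(2t)^{-m}\,\nu\{V:\|MV-b\|_\infty\le t\},$$
and let $f$ be the lower limit of $f_t$ along $t=1,\frac12,\frac13,\dots$. When $M$ is onto, the image of $\nu$ is absolutely continuous. By the Lebesgue differentiation theorem, $f(Y,\cdot)$ is then a density for it. By Fatou's lemma and Tonelli's theorem,
$$\mathbb E_Y\int f^q\,db=\mathbb E_Y\int f(Y,MV_1)^{q-1}\,d\nu(V_1)\le\liminf_{t}\int\frac{p_t(V_1,\dots,V_q)}{(2t)^{m(q-1)}}\,d\nu^{\otimes q}.$$
Here $p_t$ is the probability that $|\langle Y_i,F_i(V_j-V_1)\rangle|\le t$ for all $i\in[m]$ and $2\le j\le q$.

Let $L_{i,j}$ be the affine hull of $F_i(V_1),\dots,F_i(V_{j-1})$. For fixed $i$, condition on the inner products with indices below $j$. The $j$-th one is then Gaussian with standard deviation $\operatorname{dist}(F_i(V_j),L_{i,j})$. The $Y_i$ are independent, so
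$$\frac{p_t(V_1,\dots,V_q)}{(2t)^{m(q-1)}}\le\prod_{j=2}^q\prod_{i=1}^m\operatorname{dist}(F_i(V_j),L_{i,j})^{-1}.$$
Integrate over $V_q,V_{q-1},\dots,V_1$ in this order. By Lemma 6.2, each integration contributes at most $8^n\Lambda^2K^{1-2/q}$. ∎

### 6.4 Proof of Lemma 4.6

Fix a ball $z+R\mathbb B$. Each function $V\mapsto h_w(z+RV)$ is $(KR^{-s},s)$-thin. Let $f_w$ be the density that Lemma 6.3 assigns to it. This density vanishes outside the ellipsoid $M\mathbb B$.

By Hadamard's inequality and $\mathbb E\|Y_iG_i^\top\|_F^2=d\|G_i\|_F^2$,
$$\mathbb E_Y\operatorname{vol}(M\mathbb B)\le\omega_m\prod_{i=1}^m\mathbb E\big[r^{-1/2}\|Y_iG_i^\top\|_F\big]\le\Xi.$$
The average of $h$ over $z+R\mathbb B$ equals
$$\begin{aligned}
\mathbb E_Y\sum_w\int\mathbf 1[\phi(Y,Mz+Rb)=w]\,f_w(Y,b)\,db
&\le\mathbb E_Y\int_{M\mathbb B}\max_wf_w(Y,b)\,db\\
&\le\Xi^{1-1/q}\Big(\sum_w\mathbb E_Y\int f_w^q\,db\Big)^{1/q}\\
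&\le\Xi\cdot2^{S/q}\cdot8^n\Lambda^2(KR^{-s})^{1-2/q}.
\end{aligned}$$
The first step holds because exactly one indicator is nonzero. The second is Hölder's inequality in $(Y,b)$. The third uses Lemma 6.3 and $\Xi\ge1$. The last expression equals $\Gamma K^{1-2/q}R^{-(1-2/q)s}$, as required. ∎

## 7 Matching Algorithms

Section 7.1 states two upper bounds and completes the proof of Theorem 1.1. Section 7.2 proves the first bound, and Sections 7.3 and 7.4 prove the second.

From now on, $m$ denotes a batch size. Estimates are stored as elements of the net $\mathcal N$ of Fact 3.5 with $\gamma=\epsilon_0/10^5$, which takes $O(dk\log(1/\epsilon_0))$ bits.

### 7.1 Main Results

In both theorems, for every $W_*\in\mathcal W$, the algorithm achieves $\|\widehat W-W_*\|_F\le\epsilon_0$ with probability at least $2/3$.

**Theorem 7.1** (Large memory). *Let $\beta\ge1$ be an integer with $\log(1/\epsilon_0)\le\beta d^2$. There is an $(N,S)$-algorithm with*
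$$N=O\big(dk(1+\log(1/\epsilon_0)/\beta)\big),\qquad S\le C_0\big(\beta d^2kr+dk\log(1/\epsilon_0)\big).$$

**Theorem 7.2** (Small memory). *Let $\log(1/\epsilon_0)\le d^2$. There is an $(N,S)$-algorithm with $N=O(dk\log(d/\epsilon_0))$ and $S=O(dk\log(d/\epsilon_0))$.*

*Proof of the upper bound in Theorem 1.1.* Take $C\ge4C_0$ large, and let $\beta=\lfloor S/(2C_0d^2kr)\rfloor$.

If $\beta\ge1$, then $\beta\ge S/(4C_0d^2kr)\ge\log(1/\epsilon_0)/d^2$. Theorem 7.1 applies and uses at most $S$ bits.

If $\beta=0$, then $S=O(d^2kr)$ and $\log(1/\epsilon_0)\le dr\le d^2$. Theorem 7.2 applies, and $\log(d/\epsilon_0)\le2\log(1/\epsilon_0)$. ∎

### 7.2 Refinement with Rounded Measurements

*Proof of Theorem 7.1.* Let $Q_\eta(z)$ clip $z$ to $[-1/\eta,1/\eta]$ and then round it toward zero to a multiple of $\eta$. This map is odd, and its values take $O(\log(1/\eta))$ bits. It satisfies $|Q_\eta(z)|\le|z|$ and $|Q_\eta(z)-z|\le\eta(1+z^2)$.

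Set $\eta=2^{-\beta}/320$, $m=Cdk$ and $W_0=0$. Round $t$ reads $m$ new measurements. It stores the entrywise roundings $\widetilde X_i=Q_\eta(X_i)$ and $\widetilde Y_i=Q_\eta(Y_i)$, together with $z_i=Q_\gamma(b_i-\langle A_i,W_t\rangle)$. With $\widetilde A_i=r^{-1/2}\widetilde X_i\widetilde Y_i^\top$, it computes
$$W^+\in\arg\min_{W\in\mathcal W}\sum_{i=1}^m\big(\langle\widetilde A_i,W-W_t\rangle-z_i\big)^2.$$
It then rounds $W^+$ to a nearest point $W_{t+1}\in\mathcal N$. This uses the stated memory.

**Rounding error.** We have $\sqrt r(A_i-\widetilde A_i)=(X_i-\widetilde X_i)Y_i^\top+\widetilde X_i(Y_i-\widetilde Y_i)^\top$. Each term is a product of two independent matrices with i.i.d. centered entries. The rounding errors have variance at most $6\eta^2$. So, for fixed $\Delta$,
$$\big(\mathbb E\langle A_i-\widetilde A_i,\Delta\rangle^2\big)^{1/2}\le5\eta\|\Delta\|_F.\tag{8}$$

**Lower isometry.** Let $\|\Delta\|_F=1$. Fact 3.2 and the Paley–Zygmund inequality give $\Pr[|\langle A_i,\Delta\rangle|\ge1/2]\ge1/16$. With (8) and Chebyshev's inequality, we get $\Pr[|\langle\widetilde A_i,\Delta\rangle|\ge1/4]\ge1/32$.

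Apply Fact 3.4 to the sets $\{A:\langle A,B_1B_2^\top\rangle^2\ge1/16\}$, where $B_1,B_2\in\mathbb R^{d\times2k}$. With probability at least $1-e^{-cm}$,
$$\frac1m\sum_i\langle\widetilde A_i,\Delta\rangle^2\ge2^{-10}\|\Delta\|_F^2\quad\text{for all }\Delta\text{ of rank at most }2k.\tag{9}$$

**Contraction.** Let $\Delta=W_*-W_t$, so $\|\Delta\|_F\le2$, and let $\xi_i=z_i-\langle\widetilde A_i,\Delta\rangle$. Given the past, (8) and Fact 3.2 show that $(\mathbb E\xi_i^2)^{1/2}\le5\eta\|\Delta\|_F+13\gamma$. When (9) holds, optimality of $W^+$ and the triangle inequality give
$$\|W^+-W_*\|_F\le64\Big(\frac1m\sum_i\xi_i^2\Big)^{1/2}.$$

Let $\mu_t$ be the expectation of $\|W_t-W_*\|_F$ times the indicator that (9) held in all earlier rounds. Then $\mu_{t+1}\le2^{-\beta}\mu_t+833\gamma$. After $t=\lceil\log_2(60/\epsilon_0)/\beta\rceil=O(d^2)$ rounds, $\mu_t\le\epsilon_0/30$. The failure probability is at most $1/30+te^{-cm}<1/3$. ∎

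### 7.3 Sketching the Residual

Fix a stored estimate $W$ and a scale $\rho$, and suppose that $\Delta:=W_*-W$ satisfies $\|\Delta\|_F\le\rho$. Let $\psi$ clip its argument to $[-300\rho,300\rho]$, and define
$$\overline\Delta:=\mathbb E\big[\psi(\langle A_i,\Delta\rangle)A_i\big].$$
The entries of $A_i$ are orthonormal in $L^2$, and $|\psi(z)-z|\le z^2/(300\rho)$. Bessel's inequality and Fact 3.2 give
$$\|\overline\Delta\|_F\le\rho,\qquad\|\overline\Delta-\Delta\|_F\le\rho/100.\tag{10}$$

**Lemma 7.3** (Sketch). *Let $P\in\mathbb R^{d\times p}$ have orthonormal columns and be determined by the memory and the seed. With $m\le d^3$ new samples and $O(dp\log d)$ extra bits, one can compute $\overline\Delta P+E$ with the following guarantee. For every fixed $Q\in\mathbb R^{d\times p'}$ with orthonormal columns, and every $x$ with $\max\{1,p,p'\}\le x\le m$,*
$$\Pr\big[\|Q^\top E\|>C_1\rho\sqrt{x/m}\big]\le e^{-x}.$$
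*The same holds with $\overline\Delta^\top$ in place of $\overline\Delta$.*

*Proof.* Average the matrices $\psi(b_i-\langle A_i,W\rangle)A_iP$. Tested against two unit vectors, each summand has subexponential norm $O(\rho)$. Bernstein's inequality and two $1/4$-nets, with at most $9^{p+p'}$ pairs, give the bound for the exact average with failure probability $e^{-x}/2$.

To bound the memory, clip each entry of each summand at $\pm\rho d^4$ and round it to a multiple of $\rho/d^3$. Clipping occurs with probability at most $2md^2e^{-cd^4}\le e^{-x}/2$. Rounding changes the average by at most $\rho/d^2\le\rho/\sqrt m$ in spectral norm. Each running sum takes $O(\log d)$ bits. ∎

The next lemma is a version of the noisy power method that needs no spectral gap; compare [HP14, BDWY16].

**Lemma 7.4** (Search). *Let $1\le j\le4\cdot10^8k$ be an integer. With $O(dj\log d)$ samples and extra bits, one can find a subspace $\mathcal V'$ of dimension at most $32j$ such that $\|\overline\Delta\Pi_{\mathcal V'}^\perp\|\le2\rho/\sqrt j$ with probability at least $0.99$. For $j=1$, no samples are needed.*

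*Proof.* If $j=1$, take $\mathcal V'=\{0\}$. If $32j\ge d$, take $\mathcal V'=\mathbb R^d$. Otherwise, let $\theta=\rho/\sqrt j$.

Split a full SVD as $\overline\Delta=\sum_{a=1}^3U_a\Sigma_aV_a^\top$, with singular values in $[\theta,\infty)$, $[\theta/4,\theta)$ and $[0,\theta/4)$ respectively. By (10), $[V_1,V_2]$ has at most $16j$ columns. We may assume the first group is nonempty, since otherwise any subspace works.

**The procedure.** Let $\mathcal P_0$ be the column span of a Gaussian matrix $\Omega\in\mathbb R^{d\times32j}$ drawn from the seed. Let $L$ be the least positive odd integer with $2^L\ge C_2\sqrt{d/j}$.

For $t=0,\dots,L$, let $P_t$ be an orthonormal basis of $\mathcal P_t$. Using $m=C_3dj$ samples, sketch $\overline\Delta P_t$ if $t$ is even, and $\overline\Delta^\top P_t$ if $t$ is odd. Let $E_t$ be the error, and let $\mathcal P_{t+1}$ be the column span of the sketch. Return $\mathcal V'=\mathcal P_{L+1}$. Only two sketches are stored at a time, because each basis can be recomputed from the previous sketch.

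**The good event.** Superscripts $(1),(2),(3)$ denote row blocks in the basis $[U_1,U_2,U_3]$ or $[V_1,V_2,V_3]$, whichever is appropriate. Put
$$R_t:=2^{L-t},\qquad\alpha_t:=2R_t\|E_t^{(1,2)}\|/\theta.$$
Apply Lemma 7.3 to $E_t$ with $x=d$, and to $E_t^{(1,2)}$ with $x=32j(t+1)$. The second application gives $\alpha_t=O\big(C_2\,2^{-t}\sqrt{(t+1)/C_3}\big)$. If $C_3$ is large compared with $C_2$, then with probability at least $0.995$,
$$\|E_t\|\le\theta/16\ \text{ for all }t,\qquad\sum_t\alpha_t\le1/4.$$

Let $B_0=\Omega([V_1,V_2]^\top\Omega)^\dagger\binom I0$. Then $B_0^{(1)}=I$ and $B_0^{(2)}=0$. By Fact 3.3, for large $C_2$ we also have $\|B_0\|\le R_0$ with probability at least $0.995$.

**Induction.** For $t\le L$ we construct $B_t$, with columns in $\mathcal P_t$, such that
$$B_t^{(1)}=I,\qquad1+\|B_t^{(2)}\|\le\prod_{l<t}(1-\alpha_l)^{-1}\le\frac43,\qquad\|B_t^{(3)}\|\le R_t.$$
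These conditions imply $\|B_t\|\le2R_t$.

Let $Z_t$ be the $t$-th sketch multiplied on the right by $P_t^\top B_t$. Its blocks are $Z_t^{(a)}=\Sigma_aB_t^{(a)}+E_t^{(a)}P_t^\top B_t$. In particular, $\sigma_{\min}(Z_t^{(1)})\ge(1-\alpha_t)\theta$. The matrix $B_{t+1}:=Z_t(Z_t^{(1)})^{-1}$ then satisfies
$$\|B_{t+1}^{(2)}\|\le\frac{\|B_t^{(2)}\|+\alpha_t}{1-\alpha_t},\qquad\|B_{t+1}^{(3)}\|\le\frac43\Big(\frac{R_t}4+\frac{R_t}8\Big)=R_{t+1}.$$
This completes the induction.

Finally, $Z_L$ has its columns in $\mathcal V'$, and $\|Z_L-V_1\Sigma_1\|\le\theta(\frac13+\frac14+\frac18)\le\theta$. Hence $\|\Pi_{\mathcal V'}^\perp V_1\Sigma_1\|\le\theta$, and so $\|\overline\Delta\Pi_{\mathcal V'}^\perp\|\le2\theta$. ∎

### 7.4 Our Low-Memory Solver

**Algorithm.** Start with $W=0$ and $\rho=1$. While $\rho>\epsilon_0$, run a *phase*. A phase makes attempts $a=0,1,2,\dots$ until one is accepted. Attempt $a$ is as follows.

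1. Run Lemma 7.4 with $j_a:=\min\{4\cdot10^8k,\ \max\{1,\lfloor2^ak/\log d\rfloor\}\}$ to get $\mathcal V'$.
2. Let $\mathcal U$ be the column space of $W$, and let $\mathcal V$ be the sum of $\mathcal V'$ and the row space of $W$. Use two sketches of $Cdk$ samples each to form
$$Z=W+\overline\Delta\Pi_{\mathcal V}+\Pi_{\mathcal U}\overline\Delta\Pi_{\mathcal V}^\perp+E,$$
where $E$ is the sketching error. The matrix $Z$ is stored implicitly, through the sketches.
3. Let $W^+$ be a nearest point of $\mathcal W$ to $Z$, and round it to $W'\in\mathcal N$.
4. Average $\min\{(b_i-\langle A_i,W'\rangle)^2,9\rho^2\}$ over $dk$ new samples, rounding each term to a multiple of $\rho^2/100$. If the average is at most $\rho^2/8$, accept, and set $W\leftarrow W'$ and $\rho\leftarrow\rho/2$.

The output is the final $W$. All subspaces have dimension $O(k)$, so the memory is $O(dk\log(d/\epsilon_0))$ bits. Attempt $a$ uses $O(2^adk)$ samples.

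Let $\sigma_1\ge\dots\ge\sigma_k\ge0$ be the leading singular values of $W_*$, and set $\sigma_0=\infty$. For $x>0$, let $i(x)$ be the least $i\ge0$ with $\sum_{l>i}\sigma_l^2\le x$. Define
$$\tau(x):=\sigma_{i(x)},\qquad j^*(\rho):=\Big(\frac{200\rho}{\tau(\rho^2/10^4)}\Big)^2.$$

**Lemma 7.5.**

- *Part 1. Suppose $\|W-W_*\|_F\le\rho$ and $j_a\ge j^*(\rho)$. Then $\|W'-W_*\|_F\le\rho/4$ with probability at least $0.98$.*
- *Part 2. We have $j^*(\rho)\le4\cdot10^8k$ for all $\rho$, and $\sum_{t\ge0}j^*(2^{-t})=O(k)$.*

*Proof.* **Proof of Part 1.** By Lemmas 7.3 and 7.4, with probability at least $0.98$ the search succeeds and $\sqrt{2k}\,\|E\|\le\rho/100$. Assume both events.

Let $x=\rho^2/10^4$, and let $H$ be the SVD of $W_*$ truncated at rank $i(x)$. Then $\|W_*-H\|_F\le\rho/100$ and $H=W_*H^\dagger W_*$. Define
$$F:=\Pi_{\mathcal U}^\perp W_*H^\dagger=\Pi_{\mathcal U}^\perp\Delta H^\dagger.$$
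The first expression shows that $\|F\|\le1$, and the second that $\|F\|_F\le\rho/\tau(x)$. Since $W\Pi_{\mathcal V}^\perp=0$, we have $\Pi_{\mathcal U}^\perp H\Pi_{\mathcal V}^\perp=F\Delta\Pi_{\mathcal V}^\perp$. Therefore
$$\begin{aligned}
\|\Pi_{\mathcal U}^\perp\Delta\Pi_{\mathcal V}^\perp\|_F
&\le\|W_*-H\|_F+\|F\|_F\|\overline\Delta\Pi_{\mathcal V}^\perp\|+\|F\|\,\|\Delta-\overline\Delta\|_F\\
&\le\frac\rho{100}+\frac{2\rho^2}{\tau(x)\sqrt{j_a}}+\frac\rho{100}\ \le\ \frac{3\rho}{100},
\end{aligned}$$
where the second step uses Lemma 7.4 and (10), and the last uses $j_a\ge j^*(\rho)$.

The map $B\mapsto B-\Pi_{\mathcal U}^\perp B\Pi_{\mathcal V}^\perp$ is an orthogonal projection, and it sends $\overline\Delta$ to $Z-W-E$. Together with (10), this gives $\|Z-W_*-E\|_F\le4\rho/100$.

Optimality of $W^+$ gives $\|W^+-W_*\|_F^2\le2\langle W^+-W_*,Z-W_*\rangle$. Since $W^+-W_*$ has rank at most $2k$,
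$$\|W^+-W_*\|_F\le2\big(4\rho/100+\sqrt{2k}\,\|E\|\big)\le\rho/10.$$
Rounding to $\mathcal N$ adds at most $\gamma\le\rho/10$.

**Proof of Part 2.** With $x=\rho^2/10^4$, we have $j^*(\rho)=4\cdot10^8\,x/\tau(x)^2$. If $i(x)=0$, this is zero. If $i(x)=i\ge1$, then $x<\sum_{l\ge i}\sigma_l^2\le k\sigma_i^2$. This proves the first claim.

For $i\ge1$, the set $\{x:i(x)=i\}$ is an interval of length $\sigma_i^2$. Hence $\int_0^\infty\tau(x)^{-2}\,dx\le k$. Let $x_t=4^{-t}/10^4$. Since $\tau$ is nondecreasing,
$$\sum_{t\ge0}\frac{x_t}{\tau(x_t)^2}\le\frac43\sum_{t\ge0}\int_{x_{t+1}}^{x_t}\frac{dx}{\tau(x)^2}\le\frac{4k}3.\qquad∎$$

*Proof of Theorem 7.2.* We first check the test in Step 4. If $\|W'-W_*\|_F\le\rho/4$, each unrounded term has mean at most $\rho^2/16$.

If $\|W'-W_*\|_F=\rho/2$, the mean is at least $3\rho^2/16$, by Fact 3.2 and $\min\{z^2,9\rho^2\}\ge z^2-z^4/(9\rho^2)$. Scaling the error up can only increase the mean. By Hoeffding's inequality, except with probability $e^{-cdk}$, the test accepts when the error is at most $\rho/4$ and rejects when it exceeds $\rho/2$.

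Until a false acceptance occurs, the invariant $\|W-W_*\|_F\le\rho$ holds. In a phase at scale $\rho$, let $a^*$ be the least $a$ with $j_a\ge j^*(\rho)$. It exists by Part 2 of Lemma 7.5. If $j^*(\rho)\le1$, then $a^*=0$. Otherwise $2^ak/\log d\ge2j^*(\rho)$ suffices. In both cases,
$$2^{a^*}\le1+4j^*(\rho)(\log d)/k.$$

By Part 1 of Lemma 7.5, each attempt from $a^*$ onward is accepted with conditional probability at least $0.9$. The expected number of samples in the phase is therefore
$$O(2^{a^*}dk)=O\big(dk+j^*(\rho)\,d\log d\big).$$
Summing over phases with Part 2 of Lemma 7.5, the expected number of samples before completion or a false acceptance is $O(dk\log(1/\epsilon_0)+dk\log d)$.

Stop the algorithm after ten times this many samples. It then performs $O(\log(d/\epsilon_0))=O(d^2)$ tests, and its failure probability is at most $1/10+O(d^2)e^{-cdk}<1/3$. ∎
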